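# On-line Non-Convex Constrained Optimization at the Algorithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ordinary differential equation (ODE) that tracks a time-varying constrained problem under a momentum penalty $\alpha$. The objective is a Gaussian random polynomial in many variables, and the feasible set is a sphere whose radius starts at zero and varies in time. For every mixture of degrees, we prove that the solution stays within $O(\alpha^{2/3})$ of the algorithmic threshold at all times, and that this exponent is sharp. In particular, it tracks the global optimum in the full replica-symmetry-breaking regime. We also treat drifting objectives and give an algorithm that uses one gradient per step.

## 1 Introduction

Following a moving local minimum is cheap, but little is known about the quality of the minimum that one follows. Fattahi et al. [2] observed that variation in the data can carry a local method to a global optimum. Massicot and Mareček [1] proved that, for small enough $\alpha$, the associated ODE tracks the minimum of a contracting basin between bifurcations. They also cautioned that no value of $\alpha$ need lead to the global trajectory. This leaves open what tracking achieves on a high-dimensional landscape, where no basin is given.

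We answer this question for a standard average-case model of non-convex optimization, the mixed spherical spin glass:

$$\inf_{x\in\mathbb R^n}\ f(x)=-H(x)\qquad\text{s.t.}\quad \|x\|^2=d(t),\qquad t\in[0,T],\tag{1}$$

where

- $H$ is a centred Gaussian polynomial with covariance $\mathbb E\,H(x)H(y)=\xi(\langle x,y\rangle)/n$,
- the right-hand side $d$ is revealed on-line, and $d(0)=0$, so that the initial problem is trivial.

Such landscapes can have exponentially many critical points [8]. On the sphere $\|x\|^2=q$, there is an explicit value $\mathrm{ALG}(q)$, the *algorithmic threshold*, that no algorithm depending in a Lipschitz manner on the data can exceed [13, 14]. It is conjectured to be the limit of all efficient algorithms.

Our main result, Theorem 10, is that the tracking ODE of [1, 2] attains this threshold without any modification. For large $n$,

$$H(x_\alpha(t))=\mathrm{ALG}(d(t))-O(\alpha^{2/3})\qquad\text{for all }t\in[0,T],$$

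with a constant that does not depend on $n$. Beyond an explicit critical radius, the error is of order exactly $\alpha^{2/3}$. There, the tracked points are also asymptotically degenerate at every time, so the guarantee holds in a regime that tracking theory usually excludes. The ODE uses no noise, no Hessian, no memory and no knowledge of $\xi$.

We also prove results for objectives that drift in time (Theorem 12) and for a discrete algorithm (Theorem 13).

## 2 Related Work

The tracking ODE was derived in [2]. Sufficient conditions for escaping spurious minima are given in [2, 3]; they rest on a description of the individual minima. The limit $\alpha\to0$ has been studied in [1] and, as a vanishing-viscosity limit, in [4, 5, 6]. These works identify limiting curves of local minima or critical points, without comparing their values to a global benchmark. Recent tracking estimates for constrained problems [7] concern a regular regime without bifurcations.

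For the time-invariant spin glass, the optimal value is given by a variational formula [9]. The work closest to ours is that of Subag [10], who reaches $\mathrm{ALG}$ by walking outwards from the origin along extreme eigenvectors of the Hessian. The idea of passing through spheres of growing radius is his. Incremental message passing [11, 12] reaches the same value using gradients, with memory terms calibrated to $\xi$. Huang and Sellke [13, 14] proved the matching hardness result.

Less is known about natural dynamics. Sellke [16] proved that low-temperature Langevin dynamics reaches $\mathrm{ALG}$ when $H$ is homogeneous, as predicted in [15]. His proof needs noise, and his bounds do not match for inhomogeneous $H$. Numerical and non-rigorous analyses [17, 18] indicate that gradient flow on a *fixed* sphere stops short of $\mathrm{ALG}$ for many mixtures.

For homogeneous $H$, moving the sphere only changes the clock, and our exponent $2/3$ agrees with the one conjectured in [17] for cubics. The substance of Theorem 10 is the inhomogeneous case, where the moving constraint changes the trajectory. To our knowledge, no noiseless gradient flow had been shown to reach $\mathrm{ALG}$ for every mixture.

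Several of our tools have antecedents. Tree expansions of first-order methods appear in [19, 20], and forms on infinite hypertrees in [21]. Proposition 5 is a tensor version of Householder tridiagonalization [22]. The coefficients in the proof of Lemma 9 are the response function of [15], and the first bound in Lemma 8 is a discrete form of the optimality bound for message passing in [11].

## 3 Our Approach

For problem (1), the ODE of [1, 2] reads

$$\dot x=\frac1\alpha P\nabla H(x)+\frac{\dot d}{2\|x\|^2}\,x,\qquad P=I-\frac{xx^\top}{\|x\|^2}.\tag{ODE}$$

In terms of the multiplier $\mu=\langle x,\nabla H(x)\rangle/\|x\|^2$, the value evolves by

$$\frac{\mathrm d}{\mathrm dt}H(x)=\frac{\dot d}{2}\,\mu+\frac1\alpha\|P\nabla H(x)\|^2 .$$

At every point of the sphere $\|x\|^2=q$, the spectrum of $\nabla^2H$ on $x^\perp$ reaches $2\sqrt{\xi''(q)}-o(1)$ [10, Lemma 3]. If $x(t)$ were a local maximum of $H$, then $\mu$ would be at least this large. Integrating along a growing sphere would give the value $\int_0^{d(t)}\sqrt{\xi''}$, which is $\mathrm{ALG}$ when $H$ has no linear term.

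The difficulty is that a noiseless flow might stay near saddle points, where $\mu$ is smaller. We exclude this in two steps. First, as $n\to\infty$, the flow converges to a deterministic flow for a polynomial with *nonnegative coefficients*, and the limit flow stays in the nonnegative orthant. Second, every approximate critical point in that orthant has a large multiplier. The second step is a quantitative, nonlinear version of the Perron–Frobenius principle that a nonnegative eigenvector belongs to the top of the spectrum.

## 4 Structural Results

### 4.1 Assumptions

**Assumption 1 (Gaussian objective).** Fix degrees $p_1,\dots,p_m\ge1$, possibly repeated, with $p=\max_\ell p_\ell\ge3$. Let $G_\ell\in(\mathbb R^n)^{\otimes p_\ell}$ be independent tensors with i.i.d. standard Gaussian entries. For $\gamma\in\mathbb R^m_+$, put

$$H_\ell(x)=n^{-1/2}\langle G_\ell,x^{\otimes p_\ell}\rangle,\qquad H_\gamma=\sum_\ell\gamma_\ell H_\ell,\qquad \xi_\gamma(q)=\sum_\ell\gamma_\ell^2q^{p_\ell}.$$

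In (1), $H=H_{\bar\gamma}$ and $\xi=\xi_{\bar\gamma}$ for fixed weights $\bar\gamma_\ell>0$. The initial direction $u_0$ is any unit vector independent of the tensors.

**Assumption 2 (Right-hand side).** The function $d$ is $C^1$, with $d(0)=0$, $\dot d(0)>0$, and $d>0$ on $(0,T]$. If $H$ has a linear term, then $d$ is also nondecreasing.

Throughout, $\alpha\in(0,1]$. Constants $c,C>0$ may depend on the degrees, the weights, $d$ and $T$, but not on $n$ or $\alpha$. "With high probability" means with probability tending to one as $n\to\infty$, everything else being fixed.

### 4.2 First Definitions

The function $\xi'(q)-q\xi''(q)$ is nonnegative at $0$ and decreases strictly to $-\infty$. Let $q_*\ge0$ be its zero. Thus $q_*=0$ exactly when there is no linear term.

**Definition 3 (Threshold [10, 12, 13]).**

$$\mathrm{ALG}(q)=\begin{cases}\sqrt{q\,\xi'(q)},&q\le q_*,\\[2pt] \sqrt{q_*\xi'(q_*)}+\int_{q_*}^q\sqrt{\xi''(y)}\,\mathrm dy,&q\ge q_*.\end{cases}$$

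For $\gamma\in\mathbb R_+^m$, we also set

$$a=\sqrt{\xi_\gamma'(1)},\qquad s=\sqrt{\xi_\gamma''(1)},\qquad \lambda^*(\gamma)=\begin{cases}2s,&a\le s,\\ a+s^2/a,&a>s.\end{cases}$$

The quantity $\lambda^*$ is nondecreasing in $a$ and in $s$, and $\lambda^*\ge\max(2s,a)$.

For a multiset $\kappa$, let $x^\kappa$ be the corresponding monomial, and let $\kappa!$ be the product of the factorials of the multiplicities.

**Definition 4 (Limit objective).** The set $\mathcal T$ of *trees* is generated from a symbol $o$ as follows. For each $\ell$ and each multiset $\kappa$ of $p_\ell-1$ trees, there is a tree $[\ell,\kappa]$. The *depth* is $|o|=0$ and $|[\ell,\kappa]|=1+\max_{\sigma\in\kappa}|\sigma|$, with $\max\emptyset=-1$. On $\mathbb H=\ell^2(\mathcal T)$, define

$$F_\gamma(x)_o=0,\qquad F_\gamma(x)_{[\ell,\kappa]}=\gamma_\ell\sqrt{p_\ell!/\kappa!}\;x^\kappa,\qquad \hat H_\gamma(x)=\langle x,F_\gamma(x)\rangle=\sum_\ell\gamma_\ell\hat H_\ell(x).$$

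We write $\hat H=\hat H_{\bar\gamma}$. The projection onto the finite-dimensional space $\mathbb H_k$ spanned by the trees of depth at most $k$ is denoted $\Pi_k$.

The $\ell$-th block of $F_\gamma(x)$ is $\gamma_\ell\sqrt{p_\ell}\,x^{\otimes(p_\ell-1)}$, written in an orthonormal basis of the symmetric tensors. Hence $F_\gamma$ is a continuous polynomial map, and

$$\langle F_\gamma(x),F_{\gamma'}(y)\rangle=\zeta(\langle x,y\rangle),\qquad \zeta(q)=\sum_\ell\gamma_\ell\gamma'_\ell\,p_\ell\,q^{p_\ell-1}.\tag{2}$$

When $\gamma'=\gamma$, we have $\zeta=\xi_\gamma'$. Differentiating (2) in $x$, and then in $y$, gives

$$DF_\gamma(x)^*F_{\gamma'}(y)=\zeta'(\langle x,y\rangle)\,y,\tag{3}$$

$$\|DF_\gamma(u)y\|^2=s^2\|y\|^2+\xi_\gamma'''(1)\langle u,y\rangle^2\qquad(\|u\|=1).\tag{4}$$

Finally, $\nabla\hat H_\gamma(x)=F_\gamma(x)+DF_\gamma(x)^*x$. Inequalities between vectors are meant coordinatewise. If $x\ge0$, then $F_\gamma(x)$, $DF_\gamma(x)$ and $\nabla\hat H_\gamma(x)$ have nonnegative entries.

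### 4.3 Time Scales and the Limit Flow

For a $C^1$ curve $\gamma:[0,S]\to\mathbb R^m_+$, consider the following flow on the unit sphere:

$$\alpha u'(\tau)=V_{\gamma(\tau)}(u),\qquad V_\gamma(u)=\nabla H_\gamma(u)-\langle u,\nabla H_\gamma(u)\rangle u,\qquad u(0)=u_0.\tag{5}$$

Equation (ODE) is a special case. Put $r=\sqrt d$, $x=ru$ and $\tau=\int_0^t d^{-1/2}$. Then (ODE) becomes (5) with

$$\gamma_\ell=\bar\gamma_\ell\,r^{p_\ell-1},\qquad\text{so that}\qquad \nabla H_\gamma(u)=\nabla H(ru).\tag{6}$$

By Assumption 2, the horizon $S$ is finite, $r'=\dot d/2$ is continuous, and $r(\tau)\ge c\tau$. We denote by $x_\alpha$ the resulting solution of (ODE). It leaves the origin in the direction $u_0$.

For the weights (6), we have $a^2=\xi'(r^2)$ and $s^2=r^2\xi''(r^2)$. Differentiating Definition 3 therefore gives

$$\frac{\mathrm d}{\mathrm dr}\mathrm{ALG}(r^2)=\lambda^*(\gamma)\qquad(r>0).\tag{7}$$

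The next two statements are proved in Appendix A.

**Proposition 5 (Embedding).** For each $k$ and all large $n$, there is a random linear isometry $\iota:\mathbb H_{k+1}\to\mathbb R^n$ with $\iota e_o=u_0$ such that, for every $\ell$,

$$\sup_{x\in\mathbb H_k,\ \|x\|\le1}\|\nabla H_\ell(\iota x)-\iota\nabla\hat H_\ell(x)\|\to0\quad\text{in probability.}$$

Let $\hat V_\gamma$ be defined as $V_\gamma$, with $\hat H_\gamma$ in place of $H_\gamma$. Let $\hat u$ solve $\alpha\hat u'=\hat V_{\gamma(\tau)}(\hat u)$ with $\hat u(0)=e_o$. The vector field is Lipschitz on bounded sets and preserves the unit sphere, so $\hat u$ exists on $[0,S]$. Along this flow, we write

$$\lambda=\langle\hat u,\nabla\hat H_\gamma(\hat u)\rangle,\qquad v=\hat V_\gamma(\hat u).$$

**Proposition 6 (Limit flow).** We have $\hat u\ge0$. Moreover, $H_\ell(u)\to\hat H_\ell(\hat u)$ for every $\ell$, and $\|V_\gamma(u)\|\to\|v\|$, uniformly on $[0,S]$ and in probability.

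### 4.4 The Positivity Argument

The following inequality takes the place of the contracting basin of [1]. It is proved in Appendix B.

**Proposition 7 (Multiplier inequality).** Let $\gamma\in\mathbb R^m_+$, and let $u\in\mathbb H$ be a nonnegative unit vector. Write $\nabla\hat H_\gamma(u)=\lambda u+v$ with $v\perp u$. Then

$$\lambda\ \ge\ \lambda^*(\gamma)-C_p\,\lambda^*(\gamma)^{1/5}\,\|v\|^{4/5},$$

where $C_p$ depends only on $p$.

### 4.5 Depth and the Cost of Tracking

Let $\mathcal D(x)=\|x\|^{-2}\sum_\sigma|\sigma|\,x_\sigma^2$ be the mean depth of $x\neq0$. The next two lemmas show that good points must be deep, and that the flow gains depth slowly. They are proved in Appendix C.

**Lemma 8.** If $x\in\mathbb H$ and $\|x\|^2=q$, then $\hat H(x)\le\mathrm{ALG}(q)$. If $q>q_*$, there is $c_q>0$, independent of $x$, such that

$$\mathrm{ALG}(q)-\hat H(x)\ge\frac{c_q}{1+\mathcal D(x)}.$$

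The same holds for any nonnegative weights for which $\xi$ has degree at least three.

**Lemma 9.** Let $\theta\ge0$, and let $M$ solve

$$\alpha M'=(2s\cosh\theta-\lambda)M+\|F_\gamma(0)\|,\qquad M(0)=1,$$

with coefficients evaluated along the limit flow. Then $\sum_\sigma e^{2\theta|\sigma|}\hat u_\sigma(\tau)^2\le M(\tau)^2$ on $[0,S]$.

If there is no linear term, then $F_\gamma(0)=0$ and $\lambda^*=2s$. Taking $\theta=0$ gives $M\ge1$, that is,

$$\int_0^\tau(\lambda-\lambda^*)_+\ \le\ \int_0^\tau(\lambda^*-\lambda)_+ .\tag{8}$$

### 4.6 The Main Result

**Theorem 10 (Tracking with a moving constraint).** Under Assumptions 1 and 2, for each $\alpha\in(0,1]$ there is a deterministic function $E_\alpha$ such that $\sup_{t\le T}|H(x_\alpha(t))-E_\alpha(t)|\to0$ in probability. Furthermore:

1. For all $t\in[0,T]$,
$$0\le\mathrm{ALG}(d(t))-E_\alpha(t)\le C\alpha^{2/3}.$$
2. For each $t$ with $d(t)>q_*$,
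$$\mathrm{ALG}(d(t))-E_\alpha(t)\ge c_t\,\alpha^{2/3}.$$
3. For each $t>0$, with high probability,
$$\int_0^T\|P\nabla H(x_\alpha)\|^2\le C\alpha^{5/3},\qquad |\mu(t)-2\,\mathrm{ALG}'(d(t))|\le C_t\,\alpha^{1/3}.$$

The positive constants $c_t,C_t$ may depend on $t$, but not on $\alpha$.

The proof is in Appendix D. When $d(t)>q_*$, the last estimate places the multiplier at the spectral edge $2\sqrt{\xi''(d(t))}$. Hence the second-order sufficient condition does not hold with a fixed margin at any such time.

**Corollary 11 (Global tracking).** Let $Q=\max d$. Suppose that $Q\le q_*$, or that $(\xi'')^{-1/2}$ is concave on $(0,Q]$. Let $f^*(t)$ be the global minimum of (1). Then, with high probability,

$$\sup_{t\le T}\big(f(x_\alpha(t))-f^*(t)\big)\le C\alpha^{2/3}.$$

*Proof.* Chen and Sen [9] show that $\max_{\|x\|^2=q}H(x)\to\mathrm{ALG}(q)$ in probability in two cases: when $q\le q_*$ (replica symmetry), and when $q>q_*$ and $(\xi'')^{-1/2}$ is concave on $(0,q]$ (full replica symmetry breaking). We have rescaled their statement to radius $\sqrt q$. By rotation invariance, our linear term acts as their external field. The convergence is uniform in $q\le Q$, since $H$ is $C$-Lipschitz on the ball of radius $\sqrt Q$ with high probability (Appendix A). Now apply Theorem 10. ∎

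For example, the corollary applies to $\xi(q)=q^2+q^4/12$ with any admissible $d\le1$, monotone or not. When the optimum exceeds $\mathrm{ALG}$, no Lipschitz algorithm reaches it, even off-line [13, 14].

The same tools apply when the objective moves. We now fix the unit sphere and take $f(x,t)=-H_{\gamma(t)}(x)$, so that the tracking ODE is (5) with $\tau=t$. For instance, two forms of equal degree with weights $(\cos t,\sin t)$, $t\in[0,\pi/2]$, gradually replace the objective by an independent one.

**Theorem 12 (Tracking with a moving objective).** Let all $p_\ell\ge2$, let $\gamma:[0,T]\to\mathbb R_+^m$ be $C^1$, and let $u$ solve (5).

1. With high probability,
$$\int_0^T\Big|\langle u,\nabla H_{\gamma(t)}(u)\rangle-2\sqrt{\xi_{\gamma(t)}''(1)}\Big|\,\mathrm dt\le C\alpha^{2/5}.$$
2. Suppose that all $p_\ell=p$ and that $\gamma$ does not vanish. The threshold at time $t$ is then $E_p\|\gamma(t)\|$, where $E_p=2\sqrt{(p-1)/p}$. With high probability, for all $t\in(0,T]$,
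$$\big|H_{\gamma(t)}(u(t))-E_p\|\gamma(t)\|\big|\le C\big(\alpha^{1/2}+(\alpha/t)^{2/3}\big).$$

For constant $\gamma$, the first statement proves, in time average, the marginality of gradient flow in mixed models that was observed numerically in [17].

## 5 Algorithms

The discrete method takes one gradient step on each of $K$ growing spheres. It inverts no matrix and stores only the current direction.

> **Algorithm 1.** Input: a unit vector $u_0$, a final squared radius $Q$, a step size $\eta$, and a number of steps $K$.
>
> Set $r_k=k\sqrt Q/K$ and $x_0=0$. For $k=0,\dots,K-1$, compute
> $$u_{k+1}=\frac{u_k+\eta\nabla H(x_k)}{\|u_k+\eta\nabla H(x_k)\|},\qquad x_{k+1}=r_{k+1}u_{k+1}.$$

**Theorem 13.** Under Assumption 1, there are $\eta_0\in(0,1]$ and $C$, depending only on the degrees, the weights and $Q$, with the following property. For all $\eta\in(0,\eta_0]$ and $K\ge1$, with high probability,

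$$\max_{k\le K}\big|H(x_k)-\mathrm{ALG}(r_k^2)\big|\le C(\eta K)^{-2/3}.$$

Thus $O(\epsilon^{-3/2})$ gradients suffice to come within $\epsilon$ of the threshold, however large the dimension. The proof is in Appendix D.

## 6 Conclusions

On Gaussian polynomials, a local method on a moving sphere matches every Lipschitz off-line algorithm, at all times and with a dimension-free momentum parameter. The mechanism is a lower bound on the multiplier, and it does not require a contracting basin.

The results are average-case, and they take $n\to\infty$ before $\alpha\to0$. We have not shown that the exponents in Theorem 12 are sharp. It would also be interesting to treat several constraints, and the hypercube, for which our positivity argument does not apply.

## A On the limit flow

### Proof of Proposition 5

Condition on $u_0$ and take it as the first vector of an orthonormal basis. In this basis,

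$$H_\ell(x)=n^{-1/2}\sum_{|\nu|=p_\ell}\sqrt{p_\ell!/\nu!}\;g_{\ell,\nu}\,x^\nu,$$

where the $g_{\ell,\nu}$ are i.i.d. standard Gaussians. They are orthonormal coordinates of the symmetrized tensors, so an orthogonal change of basis acts orthogonally on them.

Number the trees of depth at most $k+1$ as $1,\dots,N$, in order of nondecreasing depth and with $o$ first. We identify each tree with its number. If $j=[\ell,\kappa]$, then all elements of $\kappa$ are smaller than $j$. Define the *block* of $j$ as

$$B_j=(g_{\ell,\kappa+\{i\}})_{j\le i\le n}.$$

Distinct blocks are disjoint, because $\kappa$ is recovered from $\kappa+\{i\}$ by removing its largest element.

For $j=2,\dots,N$ in turn, change the basis vectors $j,\dots,n$ by an orthogonal map that depends only on $B_j$ and turns $B_j$ into $(\|B_j\|,0,\dots,0)$. We claim that, after step $j$, the coefficients outside $B_2,\dots,B_j$ are i.i.d. standard Gaussians, independent of these blocks.

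Indeed, the change of basis at step $j$ preserves the coordinate subspace of each of $B_2,\dots,B_j$. It therefore acts orthogonally on the remaining coefficients. By induction, these form a standard Gaussian vector independent of $B_2,\dots,B_j$, so their conditional law is unchanged. This proves the claim. The earlier blocks keep their values, since their entries with $i\ge j$ vanish.

Let $\iota e_j$ be the $j$-th vector of the final basis. Each $\|B_j\|^2$ is chi-squared with $n-j+1$ degrees of freedom. So, for the finitely many $\nu$ supported in $\{1,\dots,N\}$, we have in probability

$$n^{-1/2}g_{\ell,\nu}\to\begin{cases}1,&\nu=\kappa+\{[\ell,\kappa]\}\text{ for some }\kappa,\\0,&\text{otherwise.}\end{cases}$$

In the first case $\nu!=\kappa!$. Hence $H_\ell\circ\iota$ converges coefficientwise to the restriction of $\hat H_\ell$ to $\mathbb H_{k+1}$.

Now let $x\in\mathbb H_k$ and $i>N$. The derivative $\partial_iH_\ell(\iota x)$ involves only the coefficients $g_{\ell,\kappa+\{i\}}$ with $[\ell,\kappa]\le N$, and these vanish. Likewise, $\nabla\hat H_\ell(x)\in\mathbb H_{k+1}$ by Definition 4. The proposition follows. ∎

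### Proof of Proposition 6

Let $\gamma^k=\gamma(k\eta\alpha)$. Consider the Euler scheme

$$Z_kw_{k+1}=w_k+\eta\nabla\hat H_{\gamma^k}(w_k),\qquad w_0=e_o,\tag{9}$$

where $Z_k$ normalizes $w_{k+1}$ to unit length. By induction, $w_k\ge0$ and $w_k\in\mathbb H_k$. Since $w_{k+1}=w_k+\eta\hat V_{\gamma^k}(w_k)+O(\eta^2)$, the scheme converges uniformly to $\hat u$ as $\eta\to0$. Hence $\hat u\ge0$.

By a standard net argument, with high probability each $G_\ell$ has norm at most $C\sqrt n$ as a multilinear form (cf. [13, Proposition 2.3]). On this event, $H_\ell$, $\nabla H_\ell$ and $V_{\gamma(\tau)}$ are $C$-Lipschitz on any fixed ball.

The ranges of $\hat u$ and $\hat u'$ are compact, so

$$\varepsilon_k=\sup_\tau\big(\|(I-\Pi_k)\hat u\|+\alpha\|(I-\Pi_k)\hat u'\|\big)\to0\qquad(k\to\infty).$$

Put $y=\iota\Pi_k\hat u$. Then $y(0)=u_0$, and Proposition 5 gives

$$\sup_\tau\|\alpha y'-V_\gamma(y)\|\le C\varepsilon_k+o_{\mathbb P}(1).$$

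By Grönwall's lemma, $\sup_\tau\|u-y\|\le C_\alpha\varepsilon_k+o_{\mathbb P}(1)$, with $C_\alpha$ independent of $k$ and $n$. Apply Proposition 5 again, together with the identity $H_\ell(x)=\langle x,\nabla H_\ell(x)\rangle/p_\ell$. Letting $n\to\infty$ and then $k\to\infty$ completes the proof. ∎

## B Proof of Proposition 7

Write $\epsilon=\|v\|$, and note that $\lambda\ge0$. If $s=0$, then $\hat H_\gamma$ is linear and $a^2=\lambda^2+\epsilon^2$. Hence $\lambda\ge a-\epsilon\ge a-a^{1/5}\epsilon^{4/5}$, as required.

Otherwise, the inequality is homogeneous in $\gamma$, and we may assume that $s=1$. Then $a^2\ge1/p$ and $\xi_\gamma'''(1)\le p-2$. In this proof, $C$ depends only on $p$.

*Part 1: A nonnegative sequence.* Let $F=F_\gamma(u)$ and $A=DF_\gamma(u)$. By (2) and (3), $\|F\|=a$ and $A^*F=u$. Define

$$y_j=A^{j-1}F/a,\qquad z_j=\langle y_j,u\rangle\quad(j\ge1),\qquad z_0=a.$$

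All $z_j$ are nonnegative, because $F$, $A$ and $u$ are. Also $z_1\le1$, and $\langle y_j,F\rangle=z_{j-1}$ for all $j\ge1$. Pair the equation $F+A^*u=\lambda u+v$ with $y_j$, and bound $\|y_j\|$ by iterating (4). This gives

$$z_{j-1}+z_{j+1}\le\lambda z_j+\epsilon\Big(1+(p-2)\sum_{1\le i<j}z_i^2\Big)^{1/2}\qquad(j\ge1).\tag{10}$$

*Part 2: The bound $2-\lambda\le C\epsilon^{4/5}$.* We use a Sturm comparison. Suppose that $\delta=2-\lambda>0$, and put $L=\lceil\pi/\sqrt\delta\,\rceil$ and $\omega=\pi/L$. Since $\delta\le2$, we have $3\le L\le5/\sqrt\delta$. Moreover, $\lambda\le2-\omega^2\le2\cos\omega$.

Let $\bar z=\max_{0\le j<2L}z_j$, so that $\bar z^2\ge a^2\ge1/p$. For $1\le j\le2L-2$, inequality (10) yields

$$z_{j-1}+z_{j+1}-2z_j\cos\omega\le\epsilon\sqrt{3pL}\;\bar z.$$

Fix $0\le i<L$. Multiply the inequality at $j=i+k$ by $\sin k\omega$, and sum over $k=1,\dots,L-1$. The left-hand side telescopes to $(z_i+z_{i+L})\sin\omega$, while $\sum_k\sin k\omega=\sin\omega/(1-\cos\omega)$. Therefore

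$$(1-\cos\omega)(z_i+z_{i+L})\le\epsilon\sqrt{3pL}\;\bar z.$$

For some $i$, one of $z_i$ and $z_{i+L}$ equals $\bar z$, and the other is nonnegative. Since $1-\cos\omega\ge4/L^2$, we obtain $L^{-5/2}\le C\epsilon$. Hence $\delta\le25L^{-2}\le C\epsilon^{4/5}$. This proves the proposition when $a\le1$.

*Part 3: The case $a>1$.* Let $\phi(w)=w+1/w$, so that $\lambda^*=\phi(a)$. We may assume that $\lambda<\phi(a)$. Choose $w\in[\sqrt a,a)$ with $\phi(w)=\max(\lambda,\phi(\sqrt a))$, and put

$$b=\frac aw-1>0,\qquad \epsilon'=\epsilon\sqrt{\frac p{1-w^{-2}}},\qquad b_j=\frac{z_{j-1}}w-z_j .$$

We claim that $b(w-1)<\epsilon'$. Suppose not. We have $b_1\ge b$. If $b_1,\dots,b_j\ge b$, then $z_i\le w^{1-i}$ for $1\le i\le j$, so the last term in (10) is at most $\epsilon'$. Using $\lambda\le\phi(w)$, we get

$$b_{j+1}\ge wb_j-\epsilon'\ge b.$$

By induction, $z_j\le z_{j-1}-b$ for all $j$. This contradicts nonnegativity and proves the claim.

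Put $\delta'=\phi(a)-\phi(w)>0$. Since $a\le w^2$,

$$\delta'=(a-w)\Big(1-\frac1{aw}\Big)\le(a-w)(1-w^{-3})\le3b(w-1)<3\epsilon'.$$

On the other hand,

$$1-w^{-2}\ge1-\frac1a=\sqrt{\frac{\phi(a)-2}{a}}\ge\sqrt{\frac{\delta'}a}.$$

Together, these give $\delta'\le3\sqrt p\,\epsilon\,(a/\delta')^{1/4}$, that is, $\delta'\le Ca^{1/5}\epsilon^{4/5}$.

If $\phi(w)=\lambda$, we are done. Otherwise $w=\sqrt a$, and convexity of $\cosh$ gives $\phi(a)-2\le2\delta'$. Then $\lambda^*-\lambda\le2\delta'+(2-\lambda)_+$, and Part 2 completes the proof. ∎

## C On depth

Set $\Pi_{-1}=0$. For $x\in\mathbb H$, write $x^{(k)}=(\Pi_k-\Pi_{k-1})x$ and $q_k=\|\Pi_kx\|^2$. By Definition 4, $\Pi_{k+1}F_\gamma(x)=F_\gamma(\Pi_kx)$ for $k\ge-1$. Hence (2) gives

$$\|F_\gamma(x)^{(0)}\|^2=\xi_\gamma'(0),\qquad \|F_\gamma(x)^{(k+1)}\|^2=\int_{q_{k-1}}^{q_k}\xi_\gamma''\qquad(k\ge0).\tag{11}$$

### Proof of Lemma 8

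Write $F=F_{\bar\gamma}(x)$. For $q\le q_*$, we have $\hat H(x)\le\|x\|\,\|F\|=\sqrt{q\xi'(q)}$.

Let $q>q_*$, and let $\psi$ be positive and nondecreasing on $[0,q]$. For each $k\ge0$,

$$2\langle x^{(k)},F^{(k)}\rangle\le\psi(q_{k-1})(q_k-q_{k-1})+\frac{\|F^{(k)}\|^2}{\psi(q_{k-1})}.$$

Sum over $k$, using (11) and the monotonicity of $\psi$:

$$2\hat H(x)\le\frac{\xi'(0)}{\psi(0)}+\int_0^q\Big(\psi+\frac{\xi''}\psi\Big)-\sum_{k\ge0}\int_{q_{k-1}}^{q_k}\big(\psi(y)-\psi(q_{k-1})\big)\,\mathrm dy.\tag{12}$$

Take $\psi(y)=\sqrt{\xi''(\max(y,q_*))}+\varepsilon$, and let $\varepsilon\downarrow0$. Since $\xi'(q_*)=q_*\xi''(q_*)$, the sum of the first two terms tends to $2\,\mathrm{ALG}(q)$. The last sum is nonnegative and does not depend on $\varepsilon$. This proves the first bound.

For the second bound, we may assume that $\mathcal D(x)<\infty$. Let $J$ be the middle third of $[q_*,q]$. Since $\xi'''>0$ on $J$, we have $\psi'\ge c>0$ there, with $c$ depending on $q$. Put $k=\lceil q\mathcal D(x)/|J|\rceil$. By Markov's inequality, $q-q_k\le|J|$, so the $k+1$ intervals $[q_{j-1},q_j]$ with $0\le j\le k$ cover $J$.

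Let $l_j$ be the lengths of their intersections with $J$. The last sum in (12) is at least

$$\frac c2\sum_{j\le k}l_j^2\ge\frac{c\,|J|^2}{2(k+1)},$$

which gives the second bound. ∎

### Proof of Lemma 9

We work with the scheme (9). Let $W$ multiply the coordinate $\sigma$ by $e^{\theta|\sigma|}$. Let $s_k$ and $\lambda_k$ be the values of $s$ and $\lambda$ at $(\gamma^k,w_k)$, and put

$$\Phi_k=F_{\gamma^k}(w_k)-F_{\gamma^k}(0),\qquad A_k=DF_{\gamma^k}(w_k).$$

We use three facts.

- By (11), $\|W\Phi_k\|\le e^\theta s_k\|Ww_k\|$.
- The operator $A_k^*$ vanishes on $\mathbb H_0$, because the depth-zero part of $F_\gamma$ is constant.
- By (3) and Cauchy–Schwarz, $A_k^*\Phi_i=\beta_{ki}w_i$ with $0\le\beta_{ki}\le s_ks_i$.

We construct recursively an expansion of each iterate, together with its *cost* $M_k$:

$$w_k=y_k+\sum_{i<k}R_{ki}\Phi_i,\qquad M_k=\|y_k\|+e^\theta\sum_{i<k}R_{ki}\,s_iM_i,$$

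where $y_k\in\mathbb H_0$ and $R_{ki}\ge0$. We start from $y_0=e_o$ and $M_0=1$. The first fact gives $\|Ww_k\|\le M_k$ by induction. The same formula defines the cost of any expansion of this form, and cost is subadditive and positively homogeneous.

By (9) and the other two facts,

$$Z_kw_{k+1}=w_k+\eta F_{\gamma^k}(0)+\eta\Phi_k+\eta\sum_{i<k}R_{ki}\beta_{ki}\,w_i.$$

Substituting the expansions of $w_0,\dots,w_k$ defines the expansion of $w_{k+1}$. The term $\Phi_k$ costs $e^\theta s_kM_k$. The last sum costs at most $s_k\sum_iR_{ki}s_iM_i\le e^{-\theta}s_kM_k$. Since $Z_k\ge1+\eta\lambda_k$, we obtain

$$(1+\eta\lambda_k)M_{k+1}\le(1+2\eta s_k\cosh\theta)M_k+\eta\|F_{\gamma^k}(0)\|.$$

As $\eta\to0$, the solution of the corresponding equality converges to $M$, and the iterates converge to $\hat u$. Fatou's lemma concludes the proof. ∎

## D Proofs of the theorems

### Proof of Theorem 10

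We use the clock $\tau$ and the weights (6). By Proposition 6, $H(x_\alpha)$ converges uniformly to $E_\alpha=\hat H(r\hat u)$. Similarly, $\mu\to\lambda/r$ for $t>0$, and $\|P\nabla H(x_\alpha)\|\to\|v\|$ uniformly. It remains to study the limit flow.

*Part 1: The upper bound on the error.* Put $\Delta=\mathrm{ALG}(r^2)-\hat H(r\hat u)$ and $\delta=\lambda^*-\lambda$. Then $\Delta(0)=0$, and $\Delta\ge0$ by Lemma 8. By (7),

$$\Delta'=r'\delta-\frac r\alpha\|v\|^2 .$$

Define

$$I_1(\tau)=\int_0^\tau\delta_+,\qquad I_2(\tau)=\frac1\alpha\int_0^\tau r\|v\|^2 .$$

We have $\int_0^\tau r'\delta\le CI_1$. This is immediate if $r'\ge0$, and it follows from (8) if there is no linear term. Hence $\Delta+I_2\le CI_1$.

By Proposition 7, Hölder's inequality and $r\ge c\tau$,

$$I_1\le C\int_0^\tau\|v\|^{4/5}\le C(\alpha I_2)^{2/5}\Big(\int_0^S r^{-2/3}\Big)^{3/5}\le C(\alpha I_1)^{2/5}.$$

Therefore

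$$\Delta+I_1+I_2\le C\alpha^{2/3}\qquad\text{on }[0,S].\tag{13}$$

This proves statement 1. Since $\mathrm dt=r\,\mathrm d\tau$, it also proves the first estimate in statement 3.

*Part 2: Sharpness.* Apply Lemma 9 with $\theta=\alpha^{1/3}$. Since $2s\le\lambda^*$, we have $2s\cosh\theta-\lambda\le\delta_++C\theta^2$. By (13),

$$M\le\Big(1+\frac C\alpha\Big)\exp\Big(\frac{I_1(S)+C\theta^2}\alpha\Big)\le\exp(C\alpha^{-1/3}).$$

Jensen's inequality gives $\theta\,\mathcal D(\hat u)\le\log M$, so $\mathcal D(\hat u)\le C\alpha^{-2/3}$. Statement 2 now follows from Lemma 8.

*Part 3: The multiplier.* Fix $t>0$, with the corresponding $r$ and $\hat u$. By Lemma 8, the function $g(y)=\mathrm{ALG}(y^2)-\hat H(y\hat u)$ is nonnegative for all $y>0$. By (7), its derivative is $C_t$-Lipschitz on $[r/2,3r/2]$. Also $g(r)=\Delta$ and $g'(r)=\delta$.

Take $h=\alpha^{1/3}r/2$. The inequalities $g(r\pm h)\ge0$ give

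$$|\delta|\le\Delta/h+C_th\le C_t\alpha^{1/3}.$$

Since $\lambda^*/r=2\,\mathrm{ALG}'(r^2)$, this is the remaining estimate. ∎

### Proof of Theorem 12

By Proposition 6, it suffices to prove the bounds for the limit flow.

*Part 1.* We have

$$\frac{\mathrm d}{\mathrm dt}\hat H_\gamma(\hat u)=\frac1\alpha\|v\|^2+\sum_\ell\dot\gamma_\ell\hat H_\ell(\hat u).$$

Each $\hat H_\ell$ is bounded on the unit sphere, so $\int_0^T\|v\|^2\le C\alpha$. Proposition 7 and Hölder's inequality give $\int_0^T(2s-\lambda)_+\le C\alpha^{2/5}$. Inequality (8) bounds the negative part.

*Part 2.* Let $\mathbf e=(\hat H_\ell(\hat u))_\ell\in\mathbb R^m_+$. If $\mathbf e\ne0$, Lemma 8 with weights $\mathbf e$ gives $\|\mathbf e\|^2\le E_p\|\mathbf e\|$. So $\|\mathbf e\|\le E_p$ in all cases. Put

$$\Delta=E_p\|\gamma\|-\langle\gamma,\mathbf e\rangle\ge0,\qquad \mathbf b=E_p\frac\gamma{\|\gamma\|}-\mathbf e.$$

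Then $\|\mathbf b\|^2\le2E_p\Delta/\|\gamma\|$. By homogeneity, $\lambda^*-\lambda=p\Delta$, so Proposition 7 gives $\|v\|^2\ge c\Delta^{5/2}$. Consequently,

$$\dot\Delta=\langle\dot\gamma,\mathbf b\rangle-\frac{\|v\|^2}\alpha\le C\Delta^{1/2}-\frac c\alpha\Delta^{5/2}.$$

For a suitable $C_1$, the right-hand side is at most $-c\Delta^{5/2}/(2\alpha)$ whenever $\Delta\ge C_1\sqrt\alpha$. So if $\Delta(t)>C_1\sqrt\alpha$, the same holds on all of $[0,t]$. Integrating then gives $\Delta(t)\le C(\alpha/t)^{2/3}$. ∎

### Proof of Theorem 13

Run Algorithm 1 on $\hat H$ from $e_o$. Its directions $\hat u_k$ are nonnegative and lie in $\mathbb H_k$, and its normalizing factors are at least one. By Proposition 5 at depth $K$, the Lipschitz bounds of Appendix A, and induction on $k$, we have $\|u_k-\iota\hat u_k\|\to0$ in probability. It therefore suffices to bound $\hat H(r_k\hat u_k)$. The upper bound is Lemma 8.

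For the lower bound, let $\rho=\sqrt Q/K$, and write $\nabla\hat H(r_k\hat u_k)=\lambda_k\hat u_k+v_k$ with $v_k\perp\hat u_k$. Then $0\le\lambda_k\le C$, $\|v_k\|\le C$, and

$$\hat u_{k+1}=\hat u_k+\frac{\eta\,v_k}{1+\eta\lambda_k}+O(\eta^2\|v_k\|^2).$$

For small enough $\eta_0$, Taylor's formula gives

$$\hat H(r_k\hat u_{k+1})-\hat H(r_k\hat u_k)\ge\tfrac14\eta r_k\|v_k\|^2,$$

$$\hat H(r_{k+1}\hat u_{k+1})-\hat H(r_k\hat u_{k+1})\ge\rho\lambda_{k+1}-C\rho^2 .$$

Let $\lambda_k^*$ be the value of (7) at $r_k$. Sum these inequalities, and apply Proposition 7 and then Young's inequality with $r_k=k\rho$. For $1\le j\le K$, this gives

$$\hat H(r_j\hat u_j)\ge\sum_{k=1}^{j-1}\Big(\rho\lambda_k^*-C\rho\|v_k\|^{4/5}+\tfrac14\eta r_k\|v_k\|^2\Big)-C\rho\ \ge\ \sum_{k=1}^{j-1}\rho\big(\lambda_k^*-C(\eta k)^{-2/3}\big)-C\rho .$$

Since $\lambda^*$ is bounded and nondecreasing in $r$, equation (7) gives $\sum_{k=1}^{j-1}\rho\lambda_k^*\ge\mathrm{ALG}(r_j^2)-C\rho$. The error terms add up to at most $C(\eta K)^{-2/3}$. ∎
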